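# LEARNING GRADIENTS FROM DATA ATTRACTED TO A SELF-AFFINE SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomly iterated contractions produce nonidentical data whose marginal distributions converge exponentially fast, often to a measure on a Cantor set. We ask how much of the gradient of a $C^r$ regression function can be learned from such data. The question is answered for almost every affine system satisfying a domination condition and a separation condition. Although the attractor has dimension at most one, all $n$ directional derivatives become learnable, one after another, as $r$ passes explicit spectral thresholds. The minimax risk is determined up to constant factors, at every point and in the mean. Its exponent solves a chain of pressure equations, and it is attained by an estimator which does not know the system. The thresholds also give the least dimension of a $C^r$ submanifold containing the attractor.

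2020 *Mathematics subject classification*: primary 62G08; secondary 28A80, 37D30, 68T05.

*Keywords and phrases*: gradient learning, nonidentical data, self-affine measure, minimax rate.

## 1. Introduction

Gradient learning was introduced by Mukherjee and Zhou [11] as a tool for variable selection. Dong [3] proposed an online version for nonidentical data, naming contracting dynamical systems among the motivations. Following Smale and Zhou [12], she required the marginals to converge exponentially in the dual of a Hölder space. For a contracting system, the limit may well live on a Cantor set. It is therefore natural to ask which partial derivatives such data determine, and how quickly.

For a $C^r$ regression function and a regular input density in $\mathbb R^d$, the optimal mean squared error for the gradient is $T^{-2(r-1)/(2r+d)}$, where $T$ is the sample size [13]. On a manifold, Mukherjee, Wu and Zhou [10] learn the tangential gradient at a rate depending on the intrinsic dimension. For function values, intrinsic dimension governs the rate much more generally [9]. However, these results do not cover gradients on a Cantor set. The rate in [3, Theorem 3.4] is stated without a condition on the limit, but its approximation error is quoted from [11], where the inputs have a density. Some condition is needed, as a point mass shows.

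In approximation theory, values control derivatives without loss on sets that are uniformly far from flat at all scales [6, 8], and polynomial inequalities can be transferred to smooth functions by Taylor approximation [15]. However, dominated self-affine sets become flatter at every step of magnification. Their containment in analytic curves and algebraic surfaces is studied in [5]. The closest geometric work we know is that of Zhang and Zimmer [16], who express the optimal $C^r$ regularity, $1<r<2$, of limit manifolds of Anosov representations through eigenvalue ratios. Our first threshold is the affine counterpart of their formula for curves.

In this work we find all the thresholds and the exact order of the risk above them. The main step is a sharp interpolation inequality involving up to $n$ nested scales. The values at the finest scale determine one directional derivative, and its variation over a coarser scale determines the next.

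As an example, consider
$$x_{t+1}=\operatorname{diag}(1/4,1/16,1/64)\,x_t+I_t(1,1,1)^\top,$$
with $I_t$ independent and uniform on $\{1,2\}$. The limit has dimension $d=1/2$, so for $r=4$ the classical formula suggests the rate $T^{-12/17}$. In fact the gradient is learnable only if $r>3$, and the optimal rate for $r=4$ is $T^{-12/49}$. After almost any small perturbation of the two maps, the threshold drops to about $2$ and the exponent rises to about $12/37$.

Section 2 defines the model, the estimator and the exponents. Section 3 proves the inequality, its sharpness and the learning rates.

## 2. Notation and definitions

Let $n,N\ge2$, and let $\phi_i(x)=A_ix+b_i$, $1\le i\le N$, be invertible affine maps of $\mathbb R^n$ with $a_+=\max\|A_i\|<1$. Fix probabilities $p_i>0$ and a closed ball $X$ with all $\phi_i(X)\subset X$. There is a unique probability measure $\mu$ on $X$ with $\mu=\sum p_i\,\mu\circ\phi_i^{-1}$, and its support $K$ satisfies $K=\bigcup\phi_i(K)$ [7].

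For a word $w=i_1\cdots i_m$ of length $|w|=m$, put
$$\phi_w=\phi_{i_1}\circ\cdots\circ\phi_{i_m},\quad A_w=A_{i_1}\cdots A_{i_m},\quad p_w=p_{i_1}\cdots p_{i_m},\quad K_w=\phi_w(K).$$
Fix $o\in K$ and set $o_w=\phi_w(o)$. We write $u\succeq w$ if $w$ is a prefix of $u$, and $u\succ w$ if also $u\ne w$. Let $\sigma_j(w)$ and $\lambda_j(w)$ be the singular values and the moduli of the eigenvalues of $A_w$, in decreasing order, and put
$$a_w=\sigma_1(w),\qquad e_j(w)=\sigma_j(w)/\sigma_{j-1}(w)\quad(2\le j\le n).$$
Constants implied by $\lesssim$ and $\asymp$ never depend on words, points, functions or $T$.

**Definition 2.1.** We use three conditions on the system.

* **(D)** *Domination.* There is $\kappa<1$ with $e_j(w)\lesssim\kappa^{|w|}$ for $2\le j\le n$.
* **(S)** *Separation.* There is $\delta>0$ with $\operatorname{dist}(K_{wi},K_{wl})\ge\delta a_w$ for all words $w$ and letters $i\ne l$.
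* **(Z)** *Zariski density.* No nonzero polynomial in the $n^2+n$ coefficients of an affine map vanishes at every $\phi_w$.

We shall see that (D) and (S) hold on a nonempty open set of systems, and that (Z) holds almost everywhere. Under (S), we have $\mu(K_w)=p_w$. The sets
$$U_w=\{x:\operatorname{dist}(x,K_w)<\delta a_w/2\}$$
then decrease as $w$ is extended, and are disjoint for incomparable words.

Fix $r>1$ and put $D=\lceil r\rceil-1$. The norm $\|f\|_r$ of $C^r=C^r(\mathbb R^n)$ is the sum of the supremum norms of the partial derivatives of order at most $D$ and the $(r-D)$-Hölder seminorms of those of order $D$. Thus $C^r$ means $C^{r-1,1}$ for integer $r$.

**Definition 2.2.** The inputs $x_1,\dots,x_T\in X$ follow either of two schemes. In the first, which is that of [3], they are independent, and for some $0<s\le1$ and $\alpha<1$ their laws satisfy
$$\Big|\int f\,d\rho_X^{(t)}-\int f\,d\mu\Big|\lesssim\alpha^t\|f\|_{C^s(X)}.\tag{2.1}$$
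In the second, $x_{t+1}=\phi_{I_t}(x_t)$, where the $I_t$ have law $(p_i)$ and are independent of each other and of $x_1$. Given the inputs, the outputs are independent, and $y_t$ has a law $\rho(\cdot|x_t)$ on $[-M,M]$ with mean $f_\rho(x_t)$. Here $M\ge2$ and $\|f_\rho\|_r\le1$.

The second scheme also satisfies (2.1), with $s=1$ and $\alpha=a_+$, by coupling with a stationary trajectory.

Our estimator balances worst-case bias against variance, as in Donoho's theory of linear estimation [4]. For $x,z\in\mathbb R^n$ and $k\in\mathbb R^T$, let
$$B_x(z,k)=\sup_{\|f\|_r\le1}\Big|z\cdot\nabla f(x)-\sum_tk_tf(x_t)\Big|,\qquad \varepsilon_x(z)=\min_k\{B_x(z,k)^2+|k|^2\}^{1/2}.$$
By strict convexity the minimizer $k(z)$ is unique, and it is continuous in $x$, $z$ and the inputs. The function $\varepsilon_x$ is a norm, and $\varepsilon_x(z)\le|z|$.

**Definition 2.3.** In a fixed enumeration of rational bases, take the first basis $z_1,\dots,z_n$ in the unit ball of $\varepsilon_x$ whose determinant is at least half the largest possible for vectors in that ball. Define $\hat g(x)$ by
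$$z_l\cdot\hat g(x)=\sum_tk_t(z_l)y_t,\qquad 1\le l\le n.$$

This uses only $r$ and the data. By Cramer's rule, the coordinates of $z$ in the chosen basis have modulus at most $2\varepsilon_x(z)$. Hence
$$\mathbb E\big[|z\cdot(\hat g(x)-\nabla f_\rho(x))|^2\bigm|x_1,\dots,x_T\big]\le4n^2M^2\varepsilon_x(z)^2.\tag{2.2}$$

The next lemma describes the directions in which we shall differentiate.

**Lemma 2.4.** *Assume (D) and (S). There are increasing subspaces $E_j(x)$ of dimension $j$, continuous in $x\in K$, and decreasing subspaces $F_j$ of dimension $n-j$, for $0\le j\le n$, with the following properties for all $x\in K$ and all words.*

(a) *$A_wE_j(x)=E_j(\phi_wx)$, and $\mathbb R^n=E_j(x)\oplus A_w^{-1}F_j$ with uniformly bounded projections.*

(b) *$|A_wz|\gtrsim\sigma_j(w)|z|$ on $E_j(x)$, and $|A_wz|\lesssim\sigma_j(w)|z|$ on $A_w^{-1}F_{j-1}$. The map $A_w$ multiplies volume in $E_j(x)$ by a factor $\asymp\sigma_1(w)\cdots\sigma_j(w)$.*

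(c) *$\sigma_j(wu)\asymp\sigma_j(w)\sigma_j(u)$.*

(d) *$|A_w^\top\zeta|\lesssim\sigma_j(w)|\zeta|$ if $\zeta\perp E_{j-1}(\phi_wx)$.*

*Proof.* Bochi and Gourmelon [1, Theorem A and proof of Theorem B] show that exponential decay of $\sigma_{j+1}/\sigma_j$ gives the matrix cocycle over $\{1,\dots,N\}^{\mathbb Z}$ a continuous invariant dominated splitting of index $j$. The dominating space depends only on the past, and the dominated space only on the future. Splittings of different indices are nested [2, Appendix B], so together they split $\mathbb R^n$ into $n$ invariant lines. These lines are uniformly independent by compactness.

Let $E_j(x)$ be the dominating space for the past that codes $x$, and let $F_j$ be the dominated space for the future $111\cdots$. The future that reads $w$ backwards and continues with $111\cdots$ has dominated space $A_w^{-1}F_j$. This proves (a).

In bases of unit vectors along the invariant lines, $A_w$ is diagonal. By domination and uniform independence, its $j$th entry has modulus $\asymp\sigma_j(w)$. These entries multiply along orbits, which gives (b) and (c). For (d), decompose a test vector along $E_{j-1}(x)\oplus A_w^{-1}F_{j-1}$. ∎

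Let $\pi_j(x)$ be the orthogonal projection onto $E_j(x)$. Thus $\pi_1\nabla f$ is a tangential derivative and $\pi_n\nabla f=\nabla f$.

A positive function $G$ on words is *almost multiplicative* if $G(wu)\asymp G(w)G(u)$. Its *pressure* is
$$P(G)=\lim_{m\to\infty}\frac1m\log\sum_{|w|=m}G(w).$$
For almost multiplicative $H$ and $R\ge H(w)$, let $\mathcal S(w,H,R)$ be the set of minimal words $u\succeq w$ with $H(u)\ge R$. This set may be empty or infinite. By minimality, $H(u)\asymp R$ on it. The following is a form of the classical Cramér–Lundberg estimate.

**Lemma 2.5.** *Let $G,H$ be almost multiplicative, with $P(G)<0$ and $H$ unbounded. Then $P(GH^\theta)=0$ has a unique positive root $\theta$, and, uniformly in $R\ge H(w)$,*
$$\sum_{u\in\mathcal S(w,H,R)}G(u)\asymp G(w)\{H(w)/R\}^\theta.$$

*Proof.* The function $t\mapsto P(GH^t)$ is finite, convex and negative at $0$. If $H(v)$ is large enough, then $H(v^k)\ge2^k$ for all $k\ge1$, so this function tends to infinity. Hence the root exists and is unique, and $P(GH^{\theta/2})<0$.

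Put $W=GH^\theta$ and $Z_m=\sum_{|v|=m}W(v)$. Since $Z_{m+l}\asymp Z_mZ_l$ and $Z_m^{1/m}\to1$, Fekete's lemma gives $Z_m\asymp1$. Write $\mathcal S=\mathcal S(w,H,R)$. Summing $W$ over the extensions of $w$ of length $m$ gives
$$W(w)\asymp\sum_{u\in\mathcal S,\ |u|\le m}W(u)+{\sum}'W(u),$$
where the last sum is over the extensions with no prefix in $\mathcal S$. That sum is at most $R^{\theta/2}\sum_{|u|=m}G(u)H(u)^{\theta/2}$, which tends to zero. Finally, $W(u)\asymp R^\theta G(u)$ on $\mathcal S$. ∎

**Definition 2.6.** The *thresholds* are $r_1=1$ and
$$r_j=1+\max_{2\le i\le j}\gamma_i,\qquad\text{where}\quad\gamma_i=\inf_{|w|\ge1}\frac{\log(\lambda_i(w)/\lambda_{i-1}(w))}{\log\lambda_1(w)}.$$
For $j\ge2$, put $H_j=e_j/a^{r-1}$ and $\mathcal S_j(w)=\mathcal S(w,H_j,a_w^{1-r})$. Thus $\mathcal S_j(w)$ consists of the minimal $u\succeq w$ with
$$a_u^{r-1}\le a_w^{r-1}e_j(u).\tag{2.3}$$
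The *costs* are
$$J_1(w)=p_wa_w^{2r},\qquad J_j(w)=\sum_{u\in\mathcal S_j(w)}J_{j-1}(u).$$

An almost multiplicative function is unbounded exactly when it grows exponentially along the powers of some word. Since $\sigma_i(w^k)^{1/k}\to\lambda_i(w)$, the function $H_i$ is unbounded exactly when $r>1+\gamma_i$. Consequently, if $r\le r_j$, then $J_j(w)=0$ for all sufficiently long $w$.

If $r>r_j$, repeated use of Lemma 2.5 gives
$$J_j\asymp p\,a^{2r}e_2^{\theta_2}\cdots e_j^{\theta_j},\tag{2.4}$$
where $\theta_2,\dots,\theta_j$ are, successively, the positive roots of
$$P\big(p\,a^{2r}e_2^{\theta_2}\cdots e_{i-1}^{\theta_{i-1}}(e_i/a^{r-1})^{\theta_i}\big)=0.\tag{2.5}$$
The lemma applies at each step because $P(J_{i-1})\le2r\log a_+<0$. In this case, let $\tau_j$ be the positive root of
$$P\big(p\,a^{2r-2}J_j^{-\tau_j}\big)=0.\tag{2.6}$$

## 3. Main results

Our first main result bounds derivatives by values on the attractor.

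**Theorem 3.1.** *Assume (D), (S) and (Z), and let $r>r_j$. For all $f\in C^r$ and all words $w$,*
$$\sup_{K_w}|\pi_j\nabla f|\lesssim a_w^{r-1}\bigg\{\|f\|_r+\Big(\frac1{J_j(w)}\int_{K_w}f^2\,d\mu\Big)^{1/2}\bigg\}.$$

*Proof.* For a vector field $V$, write $S_j(V,w)=\sup_{K_w}|\pi_jV|$. Let $\omega_k(x)\in\bigwedge^k\mathbb R^n$ be a unit $k$-vector spanning $E_k(x)$; its sign will not matter. All polynomials below have degree at most $D$.

*Step 1: nondegeneracy.* For polynomial maps $\Omega:\mathbb R^n\to\bigwedge^k\mathbb R^n$, we claim that
$$\sup_K|\Omega|\lesssim\sup_K|\langle\omega_k,\Omega\rangle|.\tag{3.1}$$
If the right-hand side is zero, then by Lemma 2.4(a) the polynomial
$$(A,b)\mapsto\big\langle(\textstyle\bigwedge^kA)\,\omega_k(o),\,\Omega(Ao+b)\big\rangle$$
vanishes at every $\phi_w$. By (Z) it vanishes identically. We can prescribe the point $Ao+b$ and the decomposable vector $(\bigwedge^kA)\omega_k(o)$ independently, so $\Omega=0$. Thus the right-hand side is a norm on a finite-dimensional space, and (3.1) follows. For $k=0$, this also shows that $\sup_K|Q|$ is a norm on scalar polynomials. Hence
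$$\sup_K|\nabla Q|\lesssim\sup_K|Q|.\tag{3.2}$$

*Step 2: large values persist on a subcylinder.* The unit ball of a finite-dimensional subspace of $C(K)$ is equicontinuous. So there is $m$ such that every function in the subspace has at least half its maximal modulus throughout some $K_v$ with $|v|=m$.

Let $V$ be a polynomial vector field, and let $\iota$ denote the interior product. For $x\in K$,
$$|(\pi_jV)(\phi_wx)|^2=\frac{|\iota_{V(\phi_wx)}(\bigwedge^jA_w)\omega_j(x)|^2}{|(\bigwedge^jA_w)\omega_j(x)|^2}.$$
By Lemma 2.4(b), the denominator is independent of $x$ up to constant factors. The numerator lies in a fixed finite-dimensional subspace of $C(K)$, spanned by products of a monomial of degree at most $2D$ and two coordinates of $\omega_j$. Therefore there is $w'\succeq w$ with $|w'|-|w|\lesssim1$ and
$$|\pi_jV|\gtrsim S_j(V,w)\quad\text{throughout }K_{w'}.\tag{3.3}$$

*Step 3: gaining one direction.* For $j\ge2$ and polynomial $V$, we show that
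$$e_j(w)S_j(V,w)\lesssim S_{j-1}(V,w).\tag{3.4}$$
Put $S=S_{j-1}(V,w)$, $\widetilde V=A_w^\top V\circ\phi_w$ and $F=A_w^{-1}F_{j-2}$. Let $\eta$ be a unit $(j-2)$-vector spanning $F^\perp$.

The functional $\xi\mapsto\langle\omega_{j-1}(x),\xi\wedge\eta\rangle$ has norm at most one and vanishes on $F^\perp$ and on $E_{j-1}(x)^\perp$. It is therefore represented by some $z(x)\in E_{j-1}(x)\cap F$ with $|z(x)|\le1$. By Lemma 2.4(b),
$$|\langle\omega_{j-1}(x),\widetilde V(x)\wedge\eta\rangle|=|V(\phi_wx)\cdot A_wz(x)|\lesssim\sigma_{j-1}(w)S.$$
Now $|\widetilde V\wedge\eta|$ is the length of the orthogonal projection of $\widetilde V$ onto $F$. Hence (3.1) gives
$$|\widetilde V(x)\cdot z''|\lesssim\sigma_{j-1}(w)S|z''|\qquad(x\in K,\ z''\in F).$$
Decompose any $z\in E_j(x)$ as $z'+z''$, with $z'\in E_{j-2}(x)$ and $z''\in F$. Lemma 2.4 yields
$$|z''|\lesssim|A_wz|/\sigma_j(w),\qquad|A_wz'|\le|A_wz|+|A_wz''|\lesssim|A_wz|/e_j(w).$$
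Thus
$$|V(\phi_wx)\cdot A_wz|\le S|A_wz'|+|\widetilde V(x)\cdot z''|\lesssim S|A_wz|/e_j(w),$$
which proves (3.4).

*Step 4: induction.* By homogeneity, it suffices to find $C_j$ such that, whenever $\|f\|_r\le1$,
$$S_j(\nabla f,w)\ge C_ja_w^{r-1}\quad\Longrightarrow\quad\int_{K_w}f^2\,d\mu\gtrsim J_j(w).\tag{3.5}$$
The implied constants below do not depend on $C_j$, which is chosen large. The Taylor polynomial $Q_w$ of $f$ at $o_w$ satisfies
$$|f-Q_w|\lesssim a_w^r,\qquad|\nabla f-\nabla Q_w|\lesssim a_w^{r-1}\quad\text{on }K_w.\tag{3.6}$$

Let $j=1$. The hypothesis in (3.5), together with (3.6) and Lemma 2.4(b), gives $\sup_K|\nabla(Q_w\circ\phi_w)|\gtrsim C_1a_w^r$. By (3.2) and Step 2, $|Q_w|\gtrsim C_1a_w^r$ on some $K_{wv}$ with $|v|\lesssim1$. For large $C_1$ we get $|f|\ge a_w^r$ there, which proves (3.5).

Let $j\ge2$. By (3.3) and (3.6), $|\pi_j\nabla f|\gtrsim C_ja_w^{r-1}$ throughout some $K_{w'}\subset K_w$ with $|w'|-|w|\lesssim1$. For $u\in\mathcal S_j(w')$, apply (3.4) to $\nabla Q_u$ on $K_u$, and use (3.6) and (2.3). This gives
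$$S_{j-1}(\nabla f,u)+a_u^{r-1}\gtrsim e_j(u)S_j(\nabla f,u)\gtrsim C_je_j(u)a_w^{r-1}\ge C_ja_u^{r-1}.$$
If $C_j$ is large, the induction hypothesis applies to every such $u$. The sets $K_u$ are disjoint, so
$$\int_{K_w}f^2\,d\mu\gtrsim\sum_{u\in\mathcal S_j(w')}J_{j-1}(u)=J_j(w')\asymp J_j(w),$$
where the last relation follows from (2.4). ∎

The inequality is sharp on every small cylinder. We show this by a construction of Whitney type, in which an affine function is repeatedly bent to follow the attractor.

**Proposition 3.2.** *Assume (D) and (S), and let $r>1$. For each $j$ and each sufficiently long $w$, there is $f_{j,w}\in C^r$, vanishing outside $U_w$, such that*
$$\int f_{j,w}^2\,d\mu\lesssim J_j(w),\qquad|\pi_j\nabla f_{j,w}|\gtrsim a_w^{r-1}\ \text{ on }K_w.$$
*Moreover, $\|\sum_w\pm f_{j,w}\|_r\lesssim1$ for every finite family of incomparable such words and all signs.*

*Proof.* By mollification, choose smooth functions $0\le\psi_u\le1$, supported in $U_u$ and equal to one within distance $\delta a_u/8$ of $K_u$, whose derivatives of order $k$ are $O(a_u^{-k})$. Call $h=\sum_u\psi_u\ell_u$ *admissible* if the $\ell_u$ are affine and
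$$|\ell_u(o_u)|\lesssim a_u^r,\qquad|\nabla\ell_u|\lesssim a_u^{r-1}.$$

We first check that such a series has $\|h\|_r\lesssim1$. The derivatives of $\psi_u\ell_u$ of order $k$ are $O(a_u^{r-k})$. The words $u$ with $x\in U_u$ form a chain along which $a_u$ decreases geometrically. So the series converges uniformly with its derivatives up to order $D$. If $\beta=r-D<1$, the increment of a derivative of order $D$ between $x$ and $x'$ is bounded by a sum over two chains,
$$\sum_u\min\{a_u^\beta,\ a_u^{\beta-1}|x-x'|\}\lesssim|x-x'|^\beta.$$
If $r$ is an integer, then $r\ge2$. The derivatives of $\psi_u\ell_u$ of order $r$ then vanish on $U_v$ whenever $v\succ u$ and $a_v\le a_u/4$, because $\psi_u=1$ there. So only boundedly many terms contribute to these derivatives at any point, and the Lipschitz bound follows. Note also that, at $x\in K$, both $h$ and $\nabla h$ are obtained by summing $\ell_u$ and $\nabla\ell_u$ over the words with $x\in K_u$.

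*Claim.* Let $w$ be any word, put $g=a_w^{r-1}$, and let $L(x)=\zeta\cdot(x-o_w)$ with $|A_w^\top\zeta|\lesssim g\sigma_j(w)$. There is an admissible $h$, involving only words $u\succ w$, such that
$$\int_{K_w}(L+h)^2\,d\mu\lesssim J_j(w).$$
Here $h=0$ if $j=1$, and $|\nabla h|\lesssim ge_j(w)$ on $K_w$ if $j\ge2$.

For $j=1$ the claim holds because $|L|\lesssim a_w^r$ on $K_w$. Let $j\ge2$ and assume it for $j-1$. Put $\zeta_w=\zeta$. For $u=wv\succ w$, define $\zeta_u$ by
$$\zeta_u\perp E_{j-1}(o_u),\qquad\zeta_u-\zeta\perp F_{j-1}.$$
As a functional, $A_w^\top\zeta_u$ vanishes on $E_{j-1}(o_v)$ and agrees with $A_w^\top\zeta$ on $A_w^{-1}F_{j-1}$. Lemma 2.4(a) gives $|A_w^\top\zeta_u|\lesssim|A_w^\top\zeta|$. Parts (d) and (c) then give
$$|A_u^\top\zeta_u|\lesssim g\sigma_j(u)\qquad(u\succeq w).\tag{3.7}$$

Set $L_u(x)=\zeta_u\cdot(x-o_u)$ and $\ell_{ui}=L_{ui}-L_u$. The functional $\zeta_{ui}-\zeta_u$ vanishes on $F_{j-1}$ and agrees with $-\zeta_u$ on $E_{j-1}(o_{ui})$. On the latter space, $|A_u^{-1}z|\lesssim|z|/\sigma_{j-1}(u)$. Hence (3.7) implies
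$$|\nabla\ell_{ui}|\lesssim ge_j(u),\qquad|\ell_{ui}(o_{ui})|\lesssim g\sigma_j(u)\le ge_j(u)a_u.\tag{3.8}$$

Call $u\succeq w$ *open* if none of its prefixes, including itself, lies in $\mathcal S_j(w)$. For open $u$ we have $ge_j(u)<a_u^{r-1}$, so $\ell_{ui}$ satisfies the admissibility bounds. For $u\in\mathcal S_j(w)$ we have $ge_j(u)\asymp a_u^{r-1}$, so (3.7) reads $|A_u^\top\zeta_u|\lesssim a_u^{r-1}\sigma_{j-1}(u)$. The induction hypothesis then supplies a correction $h_u$ for $L_u$. Define
$$h=\sum_{u\text{ open}}\sum_i\psi_{ui}\ell_{ui}+\sum_{u\in\mathcal S_j(w)}h_u.$$
No word is used twice, so $h$ is admissible.

By telescoping, $L+h=L_u+h_u$ on $K_u$ for $u\in\mathcal S_j(w)$. At any other $x\in K_w$, the value $(L+h)(x)$ is the limit of $L_u(x)$ along the coding of $x$, and this is zero by (3.7). Thus
$$\int_{K_w}(L+h)^2\,d\mu\lesssim\sum_{u\in\mathcal S_j(w)}J_{j-1}(u)=J_j(w).$$
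By (D) and Lemma 2.4(c), the gradients in (3.8) sum along any chain to $O(ge_j(w))$. Also $|\nabla h_u|\lesssim a_u^{r-1}\le ge_j(u)\lesssim ge_j(w)$ on $K_u$. This proves the claim.

Finally, let $\nu_j$ be a unit normal to the hyperplane $E_{j-1}(o_w)\oplus F_j$. By Lemma 2.4(d), the claim applies to $\zeta=g\nu_j$. Put $f_{j,w}=\psi_wL+h$. Then
$$\nabla f_{j,w}=a_w^{r-1}\{\nu_j+O(\kappa^{|w|})\}\quad\text{on }K_w.\tag{3.9}$$
Since $\nu_j\perp F_j$, Lemma 2.4(a) gives $|\pi_j(x)\nu_j|\gtrsim1$ for all $x\in K$. This proves the gradient bound for long $w$. Signed sums over incomparable words are again admissible. ∎

**Corollary 3.3.** *Under (D), (S) and (Z), the least dimension of a $C^r$ submanifold of $\mathbb R^n$ containing $K$ is $k=\max\{j:r>r_j\}$.*

*Proof.* For $j>k$ and large $m$, the function $\sum_{|w|=m}f_{j,w}$ vanishes on $K$, because $J_j(w)=0$. In an orthonormal basis adapted to the spaces $E_i(o_w)$, the vectors $\nu_j$ form a triangular matrix whose diagonal is bounded away from zero. By (3.9), these $n-k$ functions have independent gradients on $K$. Their common zero set near $K$ is a submanifold of dimension $k$.

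Conversely, a submanifold of smaller dimension containing $K$ has a nonzero normal vector $z\in E_k(o)$ at $o$. There is then $f\in C^r$ with $\nabla f(o)=z$ that vanishes on a small cylinder containing $o$. This contradicts Theorem 3.1. ∎

To apply Theorem 3.1 to the data, we compare $\mu$ with the sample.

**Lemma 3.4.** *Assume (D) and (S). In either sampling scheme, outside an event of probability $O(T^{-q})$ for every $q$,*
$$T\int f^2\,d\mu\lesssim\|f\|_r^2+\sum_{t\le T}f(x_t)^2\qquad\text{for all }f\in C^r.$$

*Proof.* We first show that every finite family $\mathcal U$ of incomparable words satisfies
$$\sum_{u\in\mathcal U}a_u\lesssim1.\tag{3.10}$$
The set $K_w$ lies within $O(\sigma_2(w))$ of a line. By (D), we may take $w$ so long that $\sigma_2(w)$ is negligible compared with $a_w\min_{\mathcal U}a_u$. The disjoint sets $U_{wu}\subset U_w$ then meet this line in sets of length $\gtrsim a_wa_u$. Since $\operatorname{diam}U_w\lesssim a_w$, (3.10) follows.

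Now let $\mathcal U$ consist of the minimal words with $p_u\le(\log T)^3/T$. Their cylinders partition $K$, and $p_u\asymp(\log T)^3/T$. Also $|u|\asymp\log T$ and $T^{-C}\le a_u\le T^{-c}$ for some $C,c>0$.

Let $T$ be large and $T/2<t\le T$. In the first scheme, (2.1) applied to $\psi_u$ gives $\mathbb P(x_t\in U_u)\ge p_u/2$. In the second, the event $I_{t-1}\cdots I_{t-|u|}=u$ has probability $p_u$. It implies $\operatorname{dist}(x_t,K_u)\le a_+^{t-1}\operatorname{diam}X$, and hence $x_t\in U_u$.

In both schemes, these events are independent when $t$ runs through one residue class modulo $|u|$, and their expected number in each class is $\gtrsim(\log T)^2$. Apply the Chernoff bound and sum over classes and words. Outside an event of the stated probability, every $U_u$ contains $\gtrsim Tp_u$ inputs. On that good event,
$$T\int f^2\,d\mu\lesssim\sum_{u\in\mathcal U}Tp_u\Big(\inf_{U_u}f^2+a_u^2\|f\|_r^2\Big)\lesssim\sum_tf(x_t)^2+(\log T)^3T^{-c}\|f\|_r^2,$$
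by (3.10) and the disjointness of the $U_u$. ∎

We now come to the second main result. Define the pointwise minimax risk
$$\mathcal R_{T,j}(x)=\inf_{\tilde g}\sup_\rho\mathbb E\,|\pi_j(x)(\tilde g(x)-\nabla f_\rho(x))|^2,$$
where $\tilde g$ ranges over all estimators and $\rho$ over the conditional laws in Definition 2.2. Define $\mathcal R_{T,j}$ in the same way, with the loss integrated over $x$ with respect to $\mu$. Put
$$\chi_i=-\lim_{m\to\infty}\frac1m\sum_{|w|=m}p_w\log\sigma_i(w),\qquad d=-\frac1{\chi_1}\sum_ip_i\log p_i.$$
By (S), $d$ is the dimension of $\mu$.

**Theorem 3.5.** *Assume (D), (S), (Z) and either sampling scheme. Let $1\le j\le n$ and $T\to\infty$.*

(i) *If $1<r\le r_j$, then $\mathcal R_{T,j}\asymp1$, and $\mathcal R_{T,j}(x)\asymp1$ for every $x\in K$.*

(ii) *If $r>r_j$, then*
$$\mathcal R_{T,j}\asymp T^{-\tau_j},\qquad\mathcal R_{T,j}(x)\asymp a_w^{2r-2}\quad(x\in K),$$
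*where $w$ is the shortest word with $x\in K_w$ and $J_j(w)\le1/T$. For $\mu$-almost every $x$,*
$$\frac{-\log\mathcal R_{T,j}(x)}{\log T}\longrightarrow\frac{2(r-1)}{2r+d+\sum_{i=2}^j\theta_i(\chi_i-\chi_{i-1})/\chi_1}.\tag{3.11}$$
*The estimator $\hat g$ attains these orders simultaneously for all $j$ and $x$.*

*Proof.* In case (ii), let $\mathcal W=\mathcal S(\varnothing,1/J_j,T)$. By (2.4), this set is finite, its cylinders partition $K$, and $J_j(w)\asymp1/T$ on it. Lemma 2.5 and (2.6) give
$$\sum_{w\in\mathcal W}p_wa_w^{2r-2}\asymp T^{-\tau_j}.\tag{3.12}$$

*Upper bound.* Let $x\in K_w$ with $w\in\mathcal W$, and let $z\in E_j(x)$ be a unit vector. On the good event of Lemma 3.4, Theorem 3.1 gives
$$|z\cdot\nabla f(x)|\lesssim a_w^{r-1}\Big\{\|f\|_r+\Big(\sum_tf(x_t)^2\Big)^{1/2}\Big\}\qquad(f\in C^r).$$
By the Hahn–Banach theorem, the functional $(f,(f(x_t))_t)\mapsto z\cdot\nabla f(x)$ extends to $C^r\oplus\mathbb R^T$ with the same bound. The second component $k$ of the extension satisfies $|k|\lesssim a_w^{r-1}$, and the bound on the first component says that $B_x(z,k)\lesssim a_w^{r-1}$. Thus $\varepsilon_x(z)\lesssim a_w^{r-1}$.

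Off the good event, $\varepsilon_x(z)\le1$. This contribution is negligible because $a_w\ge T^{-C}$. Applying (2.2) to an orthonormal basis of $E_j(x)$ proves the pointwise bound, and (3.12) gives the integrated bound. In case (i), the upper bound follows from $\varepsilon_x(z)\le|z|$.

*Lower bound.* We use Assouad's method [14]. In case (i), let $\mathcal W$ be the set of words of one fixed large length, so that $J_j=0$ on $\mathcal W$. In both cases, for signs $\xi_w$ and a small constant $c>0$, put
$$f_\xi=c\sum_{w\in\mathcal W}\xi_wf_{j,w}.$$
Then $\|f_\xi\|_r\le1$ by Proposition 3.2. Let $y_t=\pm M$ with probabilities $(1\pm f_\xi(x_t)/M)/2$, which lie in $[1/4,3/4]$.

The law of the inputs does not depend on $\xi$. By (2.1), the Kullback–Leibler divergence between two models differing only in $\xi_w$ is at most a constant times
$$c^2\sum_{t\le T}\mathbb Ef_{j,w}(x_t)^2\lesssim c^2\Big\{TJ_j(w)+\sum_t\alpha^t\Big\}\lesssim c^2.$$
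For small $c$, their total variation distance is at most $1/2$, by Pinsker's inequality. At $x\in K_w$ the two targets differ by $2c\,\pi_j\nabla f_{j,w}(x)$. Hence every estimator satisfies
$$2^{-|\mathcal W|}\sum_\xi\mathbb E_\xi|\pi_j(x)(\tilde g(x)-\nabla f_\xi(x))|^2\ge\tfrac12c^2|\pi_j\nabla f_{j,w}(x)|^2\gtrsim a_w^{2r-2}.$$
This proves the pointwise lower bounds. Integration, with (3.12) in case (ii), proves the others.

Finally, let $w$ run through the prefixes of the coding of a $\mu$-typical point. By the subadditive ergodic theorem, $-|w|^{-1}\log\sigma_i(w)\to\chi_i$ and $-|w|^{-1}\log p_w\to d\chi_1$. Substituting in (2.4) gives (3.11). ∎

For $j=1$, (3.11) is the classical exponent in dimension $d$. Each further direction adds a positive term to the denominator.

It remains to exhibit systems satisfying the hypotheses and to justify the example in Section 1. Let
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad1/N>\lambda_1>\dots>\lambda_n>0,\quad b=(1,\dots,1)^\top.$$
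Consider the autoregression $\phi_i^0(x)=Ax+ib$ with $p_i=1/N$, and put
$$\gamma_j^0=\frac{\log(\lambda_j/\lambda_{j-1})}{\log\lambda_1},\qquad\Gamma=\sum_{j=2}^n\gamma_j^0,\qquad d_0=\frac{\log N}{\log(1/\lambda_1)}.$$

**Proposition 3.6.** (i) *All affine systems sufficiently near $(\phi_i^0)$ satisfy (D) and (S), and Lebesgue-almost every system satisfies (Z). As such a system tends to $(\phi_i^0)$, with $p_i=1/N$, the threshold $r_n$ tends to $1+\max_j\gamma_j^0$. For fixed $r$ above this value,*
$$\tau_n\longrightarrow\frac{2(r-1)}{d_0+2r\prod_{j=2}^n\{1-\gamma_j^0/(r-1)\}^{-1}}.$$

(ii) *For $(\phi_i^0)$ itself, $\mathcal R_{T,n}\asymp1$ if $1<r\le1+\Gamma$. Otherwise $\mathcal R_{T,n}\asymp T^{-\tau}$, where*
$$\tau=\frac{2(r-1)}{d_0+2r\{1-\Gamma/(r-1)\}^{-1}}.$$

*Proof.* (i) Dominated splittings persist and vary continuously under perturbation [2, Appendix B]. So nearby systems satisfy (D), and their invariant lines are uniformly close to the coordinate axes. Since $N\lambda_1<1$, the sets $K_i$ have disjoint projections on the first axis, and this also persists. Thus every $z\in K_i-K_l$, $i\ne l$, has a component of size $\gtrsim1$ along the first invariant line. Therefore $|A_wz|\gtrsim a_w$, which is (S).

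The existence of a nonzero polynomial of degree at most $q$ vanishing at all $\phi_w$ is a rank condition, and so is algebraic in the coefficients of the system. Hence (Z) fails only on a countable union of proper algebraic sets, provided that it holds for one tuple of maps, not necessarily contracting.

Take $\phi_1=\operatorname{diag}(2,3,5,\dots)$, with distinct primes on the diagonal. Take $\phi_2$ so that conjugation by it sends the matrix unit $E_{11}$ to an affine vector field with no zero coefficient. The Zariski closure of the generated semigroup is a group. It contains the diagonal group, since the primes are multiplicatively independent. Its Lie algebra therefore contains the vector field just described, and is invariant under conjugation by $\phi_1$. The off-diagonal matrix units and the coordinate translations are eigenvectors of this conjugation, with distinct eigenvalues different from one. So they all lie in the Lie algebra, and (Z) follows.

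Continuity of the splitting also gives $\log\sigma_j(w)=|w|(\log\lambda_j+o(1))+O(1)$, uniformly in $w$, as the perturbation tends to zero. Hence $\gamma_j\to\gamma_j^0$. The pressures in (2.5) and (2.6) converge locally uniformly to increasing affine functions, so their roots converge. With $q_1=2r$, the limiting equations are
$$q_{j-1}=\theta_j(r-1-\gamma_j^0),\qquad q_j=q_{j-1}+\theta_j\gamma_j^0,\qquad2r-2=\tau_n(d_0+q_n).$$
They give the stated formula.

(ii) Replace the chain $e_2,\dots,e_n$ by the single ratio $e(u)=\sigma_n(u)/a_u=a_u^\Gamma$. Let $\mathcal S(w)$ be the corresponding set (2.3), and put $J(w)=\sum_{u\in\mathcal S(w)}J_1(u)$. If $r\le1+\Gamma$, then $J(w)=0$ for nonempty $w$. Otherwise,
$$J(w)\asymp p_wa_w^{2r(r-1)/(r-1-\Gamma)}.$$
It suffices to prove Theorem 3.1 (for $r>1+\Gamma$) and Proposition 3.2 with $j=n$ and with $J$ in place of $J_n$. The proof of Theorem 3.5 then applies unchanged.

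The set $K$ contains a translate of the set of finite sums of distinct vectors $A^kb$. Suppose that a polynomial of degree $q\ge1$ vanishes on $K$. Taking $q$ differences shows that its leading symmetric $q$-linear form vanishes at $(A^{k_1}b,\dots,A^{k_q}b)$ for distinct $k_i$. Any $n$ consecutive vectors $A^kb$ span $\mathbb R^n$, so the form is zero, a contradiction. Thus (3.2) holds.

Suppose that $\|f\|_r\le1$ and $\sup_{K_w}|\nabla f|\ge Ca_w^{r-1}$, with $C$ large. By Step 2 and (3.6), $|\nabla f|\gtrsim Ca_w^{r-1}$ on some $K_{w'}\subset K_w$ with $|w'|-|w|\lesssim1$. For $u\in\mathcal S(w')$,
$$|\nabla(Q_u\circ\phi_u)(o)|\ge\sigma_n(u)|\nabla f(o_u)|\gtrsim Ca_u^r.$$
As in the case $j=1$ of Step 4, this implies $\int_{K_u}f^2\,d\mu\gtrsim J_1(u)$. Summing over $u$ proves the inequality.

For the extremal function, take $L_u(x)=a_w^{r-1}(x^n-o_u^n)$, where the superscript denotes the last coordinate. For open $u$, the differences $L_{ui}-L_u$ are constants of size $O(a_w^{r-1}\sigma_n(u))=O(a_u^r)$. For $u\in\mathcal S(w)$, we have $|L_u|\lesssim a_u^r$ on $K_u$. Hence
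$$\psi_wL_w+\sum_{u\text{ open}}\sum_i\psi_{ui}(L_{ui}-L_u)$$
is admissible and has squared $L^2(\mu)$ norm $O(J(w))$. Its gradient has length $a_w^{r-1}$ on $K_w$. ∎

For $n\ge3$, both the threshold and the optimal exponent are therefore discontinuous at the autoregression.

## 4. Conclusions

For inputs attracted to a separated, dominated and Zariski dense self-affine set, we have determined which components of the gradient can be learned, and the exact order of the risk for each. The thresholds depend only on eigenvalues of products of the matrices, while the rates also depend on the probabilities through (2.5) and (2.6). An exponentially decaying transient affects neither, even if every marginal has a density.

By (3.10), our conditions restrict the attractor to dimension at most one. Without (S), pieces of the attractor can pass close to one another and supply further information about transverse derivatives. The optimal rates in that case, and their attainment by an online algorithm, are not addressed here.

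## References

[1] J. Bochi and N. Gourmelon, "Some characterizations of domination", *Math. Z.* **263** (2009) 221–231.

[2] C. Bonatti, L. J. Díaz and M. Viana, *Dynamics beyond uniform hyperbolicity* (Springer, Berlin, 2005).

[3] X.-M. Dong, "Learning gradients from nonidentical data", *ANZIAM J.* **58** (2017) 220–230.

[4] D. L. Donoho, "Statistical estimation and optimal recovery", *Ann. Statist.* **22** (1994) 238–270.

[5] D.-J. Feng and A. Käenmäki, "Self-affine sets in analytic curves and algebraic surfaces", arXiv:1612.07136.

[6] L. Frerick, E. Jordá and J. Wengenroth, "Whitney extension operators without loss of derivatives", *Rev. Mat. Iberoam.* **32** (2016) 377–390.

[7] J. E. Hutchinson, "Fractals and self-similarity", *Indiana Univ. Math. J.* **30** (1981) 713–747.

[8] A. Jonsson and H. Wallin, *Function spaces on subsets of $\mathbb R^n$* (Harwood, London, 1984).

[9] S. Kpotufe, "k-NN regression adapts to local intrinsic dimension", *Adv. Neural Inf. Process. Syst.* **24** (2011).

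[10] S. Mukherjee, Q. Wu and D.-X. Zhou, "Learning gradients on manifolds", *Bernoulli* **16** (2010) 181–207.

[11] S. Mukherjee and D.-X. Zhou, "Learning coordinate covariances via gradients", *J. Mach. Learn. Res.* **7** (2006) 519–549.

[12] S. Smale and D.-X. Zhou, "Online learning with Markov sampling", *Anal. Appl.* **7** (2009) 87–113.

[13] C. J. Stone, "Optimal global rates of convergence for nonparametric regression", *Ann. Statist.* **10** (1982) 1040–1053.

[14] A. B. Tsybakov, *Introduction to nonparametric estimation* (Springer, New York, 2009).

[15] Y. Yomdin, "Remez-type inequality for smooth functions", arXiv:1306.3641.

[16] T. Zhang and A. Zimmer, "Regularity of limit sets of Anosov representations", arXiv:1903.11021.
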